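\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{fact}{F}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{center}
{\Large\bf Sharp Covariance Decay for the Convergence of Autoregressive Approximations when the Spectral Density Has Zeros}

\vspace{0.6cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For a regular stationary time series with summable Wold coefficients and a strictly positive spectral density, the spectral density of the best autoregressive predictor of order $p$ is known to converge in $L_2$. We determine how much decay of the covariances $R_k$ is needed to dispense with positivity. For $0<\gamma<1/2$, convergence in $L_q$ holds for all regular series with $R_k=O(e^{-ck^\gamma})$ if and only if $q\le 1/(1-2\gamma^2)$. For larger $q$ the worst growth exponent of the error is exactly $(1-1/q)/(2\gamma)-\gamma$. If $\omega$ is concave and $t\omega'(t)$ increases to infinity, convergence in $L_2$ holds for all regular series with $R_k=O(e^{-\omega(k)})$ if and only if $\sum\omega(k)^2/k^2=\infty$. The counterexamples have summable Wold coefficients and an infinitely differentiable spectral density with a single zero.
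\end{abstract}

\noindent{\bf Keywords:} Wide sense stationary time series, autoregressive estimate, spectral density with zeros, partial autocorrelation, orthogonal polynomials on the unit circle

\vspace{0.3cm}
\noindent{\bf Short-title:} Autoregressive approximation without positivity

\section{Introduction}

A stationary time series is commonly predicted from its last $p$ values, and one expects the spectrum of this predictor to approach the spectrum of the predictor that uses the whole past. Datta Gupta, Mazumdar and Glynn (\cite{DMG}) deduced from Baxter's inequality (\cite{Baxter}) that the spectral densities converge in $L_2$ under two conditions: the Wold coefficients are summable, and the spectral density $S$ of the series is strictly positive. The first condition limits the memory of the series. The second excludes even the difference of a white noise. This paper asks whether positivity can be replaced by a stronger limit on the memory.

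When $S$ has finitely many zeros of finite order, finite prediction is well understood; see Ibragimov and Solev (\cite{IS}) and the survey \cite{BG}. In general, convergence in $L_q$ is governed by the $L_q$ norm of $|\varphi_p|^2S$, where $|\varphi_p|$ is the modulus of the $p$th orthonormal polynomial for the weight $S$. The question is therefore related to Steklov's problem on the size of these polynomials. For weights bounded below, unbounded polynomials were found by Rakhmanov (\cite{Rakhmanov}), and the sharp growth by Aptekarev, Denisov and Tulyakov (\cite{ADT}). Continuous positive weights are treated in \cite{Ambroladze}, and weights bounded on both sides in \cite{Denisov}. Alexis, Aptekarev and Denisov (\cite{AAD}) proved weighted bounds for Muckenhoupt $A_2$ weights. A recent account of the convergence theory is given in \cite{BN}. The examples of growth for weights bounded below cannot be smooth, by Baxter's inequality, and a smooth weight with a zero is never in $A_2$. These results thus do not decide what happens for a smooth spectral density that vanishes.

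Our main result concerns regular series whose covariances satisfy $R_k=O(e^{-ck^\gamma})$ with $0<\gamma<1/2$. For $1\le q\le\infty$ put
\begin{equation}\label{kappa}
\kappa=\frac{1}{2\gamma}\Big(1-\frac1q\Big)-\gamma .
\end{equation}
It is shown that the $L_q$ error in the spectral density of the predictor is always $o(1+p^{\kappa})$. For one such series the error is at least $p^\kappa/(\log p)^C$ along a subsequence whenever $\kappa>0$ (Propositions \ref{upper} and \ref{power}). Convergence in $L_q$ is therefore guaranteed exactly when
\[
q\le\frac{1}{1-2\gamma^2},
\]
and in particular it can fail in $L_2$. For $\gamma\ge1/2$ it holds in every $L_q$ with $q<\infty$.

For $L_2$ the transition is located precisely. If $\omega$ is concave and $t\omega'(t)$ increases to infinity, then the bound $R_k=O(e^{-\omega(k)})$ guarantees convergence for regular series if and only if $\sum\omega(k)^2/k^2=\infty$ (Proposition \ref{dichotomy}). Sufficiency follows from a quasi-analyticity argument of classical type, and the difficulty lies in the necessity. The counterexamples satisfy every hypothesis of \cite{DMG} except positivity, which fails at a single frequency.

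\section{Preliminaries}

Let $\{X_n\}$ be a real, zero-mean, regular (purely nondeterministic) wide sense stationary sequence with innovation variance $1$. Its covariances are $R_k$ and its spectral density is $S(\theta)=\sum_kR_ke^{ik\theta}$. We write $z=e^{i\theta}$, and $|\theta-t|$ denotes distance on the circle. Integrals written without a differential, the norms $\|\cdot\|_q$ and the measure $|E|$ of a set refer to $d\theta/2\pi$.

Regularity means that $\log S\in L_1$. Conversely, every even integrable $S\ge0$ with $\log S\in L_1$ is a constant multiple of the spectral density of such a sequence. The Wold coefficients $a_k$ define the outer function $A(z)=\sum_{k\ge0}a_kz^k$, with $A(0)=1$ and $|A|^2=S$.

Let $\overline X_{n,p}=\sum_{k=1}^pb_{k,p}X_{n-k}$ be the best linear predictor of order $p$, and $\sigma_p^2\ge 1$ its mean squared error. The partial autocorrelation is $\alpha_p=b_{p,p}$. Define
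\[
\Phi_p(z)=1-\sum_{k=1}^pb_{k,p}z^k,\qquad \varphi_p=\Phi_p/\sigma_p,\qquad \varphi_p^\sharp(z)=z^p\varphi_p(1/z),\qquad W_p=|\varphi_p|^2S .
\]
The function $W_p$ is the spectral density of the normalized residual. It has integral $1$ and is unchanged when $S$ is multiplied by a constant. The following facts are standard (\cite[Chapters 1 and 2]{Simon}).

\begin{fact}\label{F1}
The polynomials $\varphi_p^\sharp$, $p\ge0$, are orthonormal for the weight $S$. The polynomial $\varphi_p$ has no zeros in $|z|\le1$, and $\int|\varphi_p|^{-2}=R_0$.
\end{fact}

\begin{fact}\label{F2}
$\Phi_{p+1}(z)=\Phi_p(z)-\alpha_{p+1}z^{p+1}\Phi_p(1/z)$ and $\sum\alpha_p^2<\infty$. Consequently $\|\varphi_p\|_\infty\le\prod_{j\le p}(1+|\alpha_j|)=e^{o(\sqrt p)}$.
\end{fact}

\begin{fact}\label{F3}
$\|A\Phi_p-1\|_2^2=\sigma_p^2-1\to0$.
\end{fact}

The finite and infinite predictors have spectral densities $S_{\overline X_p}=|A-A\Phi_p|^2$ and $S_{\overline X}=|A-1|^2$. The object of study, as in \cite{DMG}, is
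\[
\Delta_p=S_{\overline X_p}-S_{\overline X}.
\]
By F\ref{F3}, $\Delta_p\to0$ in $L_1$. If $S$ is bounded, then
\begin{equation}\label{compare}
\tfrac12W_p-C\le|\Delta_p|\le C(W_p+1).
\end{equation}

By a {\em rate} we mean a function $\omega\in C^1[0,\infty)$ with $\omega(0)=0$ such that $\omega'$ is positive and non-increasing, while $t\omega'(t)$ is non-decreasing and unbounded. A rate is subadditive, $\omega(t)/t$ is non-increasing, and $\omega(t)/\log t\to\infty$. Let $\RR(\omega)$ be the class of sequences as above with $R_k=O(e^{-\omega(|k|)})$. No lower bound on $S$ is imposed. The condition $R_k=O(e^{-c|k|^\gamma})$, $0<\gamma\le1$, corresponds to $\omega(t)=c((1+t)^\gamma-1)$. Hardy's inequality and the bound $\omega'(t)\le\omega(t)/t$ show that
\begin{equation}\label{hardy}
\sum_{k\ge1}\frac{\omega(k)^2}{k^2}<\infty\quad\Longleftrightarrow\quad\int_0^\infty\omega'(t)^2\,dt<\infty .
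\end{equation}

The polynomial inequalities of Bernstein, Markov, Chebyshev and Jackson are used in their usual forms (\cite{DL}). We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ when both $f\lesssim g$ and $g\lesssim f$. The first lemma shows that the summability hypothesis of \cite{DMG} holds throughout this paper.

\begin{lem}\label{wold}
Every sequence in $\RR(\omega)$ has $\sum|a_k|<\infty$.
\end{lem}

\begin{proof}
For $0<\varepsilon<1$ let $e^g$ be the outer function with $|e^g|^2=S+\varepsilon$ and $g(0)$ real. It is smooth, and the coefficients of $g$ are bounded by $\|\log(S+\varepsilon)\|_1\le C$. With primes denoting $d/d\theta$,
\[
|(e^g)'|^2=(S+\varepsilon)\big(2(\re g')^2-\re(g'^2)\big)=\frac{S'^2}{2(S+\varepsilon)}-(S+\varepsilon)\re(g'^2).
\]
The first term is at most $\|S''\|_\infty$ because $S\ge0$. The $k$th coefficient of $g'^2$ is $O(k^3)$, so the integral of the second term is $O(\sum_{k\ge1} k^3|R_k|)$. Letting $\varepsilon\to0$ gives $\sum k^2a_k^2<\infty$, and the Cauchy--Schwarz inequality applies.
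\end{proof}

\section{Upper bounds for finite AR approximations without positivity}

In this section $\{X_n\}\in\RR(\omega)$. Constants may depend on the sequence and on $\omega$, but not on $p$.

\subsection{Concentration of the Spectral Density of the Residual}

Write $\varphi=\varphi_p$. By the Yule--Walker equations, the Fourier coefficients of $\varphi S$ with indices $1,\dots,p$ vanish. Hence
\begin{equation}\label{split}
\varphi S=\overline U+z^{p+1}Y,
\end{equation}
where $U$ and $Y$ lie in the Hardy space $H^2$, have real coefficients, and have norms at most $\|S\|_\infty^{1/2}$. Let $E_p$ be the $L_1$ distance from $U/\overline U$ to the trigonometric polynomials of degree at most $p$. The representation of $W_p$ in the next proof is Khrushchev's formula (\cite{Khrushchev}).

\begin{lem}\label{mass}
We have $|\varphi U|\ge1/2$ and $|\alpha_{p+1}|\le2E_p$. Moreover, there is a set $\Omega_p$ such that
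\[
|\Omega_p|\le8E_p,\qquad \int_{\Omega_p}W_p\le32E_p,\qquad W_p\le3\ \text{ a.e. outside }\Omega_p .
\]
\end{lem}

\begin{proof}
Multiplying (\ref{split}) by $\overline\varphi$ gives $W_p=\overline{\varphi U}+z\varphi^\sharp Y$. Since $W_p$ is real with mean $1$, comparison of Fourier coefficients yields
\[
\varphi U-1=z\varphi^\sharp Y,\qquad W_p=2\re(\varphi U)-1 .
\]
Thus $\re(\varphi U)\ge1/2$ on the circle and in the disc. The analytic function $g=1-1/(\varphi U)$ therefore satisfies $|g|\le1$, $g(0)=0$ and
\begin{equation}\label{khr}
W_p=\re\frac{1+g}{1-g}=1+2\re g+2\re\frac{g^2}{1-g}.
\end{equation}

Factor $g=\Theta f$, where $\Theta=z\varphi^\sharp/\varphi$ is a finite Blaschke product and $f=Y/U=Y\varphi(1-g)\in H^2$. On the circle $|f|=|g|\le1$ and
\begin{equation}\label{phase}
\Theta-\overline f=\Theta(1-\overline g)=z^{p+1}\frac{U}{\overline U}(1-g).
\end{equation}
If $T$ is a trigonometric polynomial of degree at most $p$ and $h\in H^\infty$, then $\int z^{p+1}Th=0$. Hence $|\int z^{p+1}(U/\overline U)h|\le E_p\|h\|_\infty$. Integrating (\ref{phase}), and then its product with $f$, we obtain
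\[
|f(0)|\le2E_p,\qquad\|g\|_2^2=\|f\|_2^2\le2E_p .
\]
Integrating the recursion in F\ref{F2} against $z^{-p-1}S$ gives $\alpha_{p+1}=Y(0)/U(0)=f(0)$.

Let $\Omega_p=\{|g|>1/2\}$. Then $|\Omega_p|\le4\|g\|_2^2$, and $W_p\le3$ outside $\Omega_p$. The function $W_p-1-2\re g$ has integral zero. It is at least $W_p-3$ on $\Omega_p$, and by (\ref{khr}) it is at least $-4|g|^2$ elsewhere. Therefore $\int_{\Omega_p}W_p\le16\|g\|_2^2$.
\end{proof}

\begin{lem}\label{Ep}
$E_p\le C/\omega(p)$. In particular, $\alpha_p=O(1/\omega(p))$.
\end{lem}

\begin{proof}
We approximate $U/\overline U$ by a function of total variation $O(p/\omega(p))$. Let $p$ be large and put
\[
y=\frac{\omega(p)}{8p},\qquad r=e^{-y},\qquad\eta=e^{-\omega(p)/4},\qquad \widetilde\varphi(z)=\varphi(rz).
\]
The functions $U$, $Y$ and $1/\varphi$ have bounded $H^2$ norms, and $\log|\varphi(0)|\le0$. So the means of $\log^+|U|$, $\log^+|Y|$ and $\big|\log|\varphi|\big|$ over circles $|z|=\rho\le1$ are bounded uniformly in $p$ and $\rho$.

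Since $r|1-w|\le|1-rw|$ for $|w|\le1$, F\ref{F1} shows that $\psi=\varphi/\widetilde\varphi$ satisfies $|\psi|\le r^{-p}=e^{\omega(p)/8}$ in the closed disc. Let $S_p=\sum_{|k|\le p}R_kz^k$. Write $(S-S_p)\psi=e_-+e_+$, where $e_-$ contains the negative frequencies and $e_+$ the others. Then
\[
\|e_\pm\|_\infty\le e^{\omega(p)/8}\sum_{k>p}(k+2)|R_k|\le\eta .
\]
On the circle define $G_0=\overline U/\widetilde\varphi$ and $G=G_0-e_-$. By (\ref{split}),
\begin{equation}\label{twosides}
G=\frac{U(1/z)}{\widetilde\varphi}-e_-=S_p\psi-\frac{z^{p+1}Y}{\widetilde\varphi}+e_+ .
\end{equation}
The first expression shows that the $j$th Fourier coefficient of $G$ is $O(r^j)$ as $j\to+\infty$. The second shows that it vanishes for $j<-p$. Thus $G$ is analytic in $0<|z|<1/r$. It is given by the first expression outside the circle and by the second inside.

For $k\le p$ we have $ky\le\omega(k)/8$, so $|S_p|\le C$ on $|z|=e^{-y/2}$. It follows from (\ref{twosides}) that the means of $\log^+|G|$ over the two circles $|z|=e^{\pm y/2}$ are at most $C$.

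The average of $\log|G+\zeta|$ over $|\zeta|=\eta$ is $\log\max(|G|,\eta)$, which is at least $\log(|G_0|/2)$ on the unit circle. Also $\int\log^-|G_0|\le C$, because $|\varphi U|\ge1/2$. We can therefore choose $G_1=G+\zeta$ so that
\[
\|G_1-G_0\|_\infty\le2\eta,\qquad\int\log|G_1|\ge-C .
\]

After its removable singularities are filled in, $\overline{G_1}/G_1$ is a real-analytic map of the circle into itself. Its total variation is $\int_0^{2\pi}n(\beta)\,d\beta$, where $n(\beta)$ counts the preimages of $e^{i\beta}$. These preimages are zeros of the analytic function $\overline{G_1(1/\overline z)}-e^{i\beta}G_1(z)$, which vanishes identically for at most one $\beta$. Let $m_\beta(t)$ be the mean of the logarithm of its modulus over $|z|=e^t$. Jensen's formula for an annulus gives
\[
\frac y2\,n(\beta)\le m_\beta(y/2)+m_\beta(-y/2)-2m_\beta(0).
\]
The first two terms are at most $C$. The average of $m_\beta(0)$ over $\beta$ is $\int\log|G_1|\ge-C$. Hence $\overline{G_1}/G_1$ has total variation at most $C/y$.

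The derivative of the conjugate Poisson kernel at radius $r$ has $L_1$ norm at most $C/y$. So $\arg\widetilde\varphi$ has total variation at most $C\|\log|\varphi|\|_1/y\le C/y$. By Jackson's inequality in $L_1$, the function
\[
\Lambda=\overline{G_1\widetilde\varphi}\big/(G_1\widetilde\varphi)
\]
is within $C/(py)=8C/\omega(p)$ of a trigonometric polynomial of degree at most $p$. Finally $G_0\widetilde\varphi=\overline U$, so that
\[
\|U/\overline U-\Lambda\|_1\le\int\min\Big(2,\frac{4\eta}{|G_0|}\Big)\le4\sqrt\eta+2\big|\{|G_0|<\sqrt\eta\}\big|\le\frac{C}{\omega(p)} .
\]
The last step uses $\int\log^-|G_0|\le C$.
\end{proof}

\subsection{Convergence of the Spectral Density in $L_q$}

\begin{prop}\label{upper}
Let $\{X_n\}$ be regular with $R_k=O(e^{-c|k|^\gamma})$, where $c>0$ and $0<\gamma<1/2$. For $1\le q\le\infty$ and $\kappa$ as in (\ref{kappa}),
\[
\|S_{\overline X_p}-S_{\overline X}\|_q=o(1+p^\kappa).
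\]
In particular, $S_{\overline X_p}\to S_{\overline X}$ in $L_q$ when $q\le1/(1-2\gamma^2)$.
\end{prop}

\begin{proof}
The case $q=1$ follows from F\ref{F3}, so let $q>1$. Let $d\ge p$ be the least integer with $\|\varphi_p\|_\infty^2\sum_{|k|>d}|R_k|\le1$. By F\ref{F2}, $d=o(p^{1/(2\gamma)})$.

The trigonometric polynomial $T=|\varphi_p|^2\sum_{|k|\le d}R_kz^k$ has degree at most $2d$, and $|T-W_p|\le1$. It is reproduced by a de la Vall\'ee Poussin kernel with $L_1$ norm at most $3$ and supremum $O(d)$. Since $|T|\le4+W_p1_{\Omega_p}$, Lemmas \ref{mass} and \ref{Ep} give
\[
\|W_p\|_\infty\le13+Cd\int_{\Omega_p}W_p\le\frac{Cd}{p^\gamma}.
\]
Interpolating with $\int_{\Omega_p}W_p\le Cp^{-\gamma}$, we get
\[
\|W_p1_{\Omega_p}\|_q\le Cd^{1-1/q}p^{-\gamma}=o(p^\kappa).
\]
By (\ref{compare}), $\|\Delta_p\|_q\le\|\Delta_p1_{\Omega_p^c}\|_q+C\|1_{\Omega_p}\|_q+o(p^\kappa)$. The functions in the first two terms are uniformly bounded and tend to zero in measure. These terms are therefore $o(1)$ for $q<\infty$. For $q=\infty$ they are $O(1)$, and in that case $\kappa>0$.
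\end{proof}

Faster decay excludes zeros of infinite order. The argument is a quasi-analyticity argument in the spirit of \cite{Carleson}, and it is followed by the classical $O(1/p)$ bound for the excess prediction error (compare \cite{IS}). Both are included for completeness.

\begin{prop}\label{fast}
Let $\omega$ be a rate with $\sum\omega(k)^2/k^2=\infty$, and let $\{X_n\}\in\RR(\omega)$. Then the functions $S_{\overline X_p}$ are uniformly bounded and converge to $S_{\overline X}$ in every $L_q$ with $q<\infty$.
\end{prop}

\begin{proof}
For $m\ge1$ choose $t_m$ with $t_m\omega'(t_m)=2m$. The function $t^me^{-\omega(t)/2}$ is maximal at $t_m$, so $\|S^{(m)}\|_\infty\le Ct_m^m$. Suppose that $S$ vanishes to infinite order at $\theta_0$. By Taylor's formula,
\[
S(\theta_0+x)\le C(et_m|x|/m)^m\le Ce^{-m}\qquad\text{for }|x|\le m/(e^2t_m).
\]
Since $\log S\in L_1$, this forces $\sum m/t_m<\infty$. Summation by parts then gives
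\[
\int_{t_1}^\infty\omega'(t)^2\,dt\le\sum_{m\ge1}4(m+1)^2\Big(\frac1{t_m}-\frac1{t_{m+1}}\Big)\le C\sum_{m\ge1}\frac m{t_m}<\infty,
\]
which contradicts (\ref{hardy}).

So $S$ has finitely many zeros, each of finite even order. Thus $A=QA_1$, where $Q(z)=\prod_{j=1}^m(1-\zeta_jz)$, $|\zeta_j|=1$, and $A_1$ and $1/A_1$ are smooth in the closed disc. Let $n=\lfloor p/(m+1)\rfloor$, let $T$ be the Taylor polynomial of $1/A_1$ of degree $n$, and put
\[
u=\frac TQ\prod_{j=1}^m\Big(1-\frac1n\sum_{i=1}^n(\zeta_jz)^i\Big).
\]
This is a polynomial of degree at most $p$ with $u(0)=1$. Each factor of the product is bounded by $2$ and lies within $n^{-1/2}$ of $1$ in $L_2$. Hence $\sigma_p^2-1\le\|uA-1\|_2^2=O(1/p)$.

By F\ref{F3}, the polynomial $\Phi_pQ-T$ has $L_2$ norm $O(p^{-1/2})$. Its degree is at most $p+m$, so it is uniformly bounded by the Cauchy--Schwarz inequality. Therefore $A\Phi_p$ and $\Delta_p$ are uniformly bounded. Since $\Delta_p\to0$ in $L_1$, the result follows.
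\end{proof}

\section{Lower bounds for finite AR approximations without positivity}

For the construction, let $\omega$ be a rate with $\int_0^\infty\omega'(t)^2dt<\infty$. The norm
\[
\|F\|_\omega=\sum_{n\in\mathbb Z}|\widehat F(n)|e^{\omega(|n|)}
\]
is translation invariant and submultiplicative, and it dominates $\|F\|_\infty$.

A function of bounded $\omega$-norm can have fine structure where it is very small. We make $S$ very small on a short arc and concentrate it there near the zeros of a polynomial of degree $N$, with an especially narrow peak at one zero. A polynomial of degree $N-1$ can put a fixed share of its weighted norm on that peak, while polynomials of slightly smaller degree cannot. One of the few orthonormal polynomials in between must then be large on the peak. Placing masses at the zeros of a suitable polynomial is an idea of Rakhmanov (\cite{Rakhmanov}; see also \cite[Section 2]{ADT}). Here it has to be reconciled with a bounded $\omega$-norm and an integrable logarithm.

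\subsection{A Spectral Density with a Flat Zero}

Constants in this subsection depend only on $\omega$. For $0<y\le1$ let
\[
h_y(\theta)=\frac{y^2}{y^2+s(\theta)},\qquad s(\theta)=2-2\cos\theta .
\]
This is a multiple of a Poisson kernel: $\widehat h_y(n)=\frac{1-\rho}{1+\rho}\rho^{|n|}$, where $0<\rho<1$ and $(1-\rho)^2=\rho y^2$. Thus
\begin{equation}\label{h}
\int h_y\lesssim y,\qquad\sum_n|n|\widehat h_y(n)\lesssim\frac1y,\qquad h_y(\theta)\ge\frac12\ \text{ for }|\theta|\le y .
\end{equation}
For $|x|\le\pi$ and $|\tau|\le2$ we have $|s(x+i\tau)-s(x)|\lesssim|\tau|(|x|+|\tau|)$ and $s(x)\asymp x^2$. Hence there is an absolute constant $0<c_0\le1/3$ such that this difference is at most $(y^2+s(x))/2$ when $|\tau|\le c_0(|x|+y)$. It follows that
\begin{equation}\label{sector}
\re h_y(x+i\tau)\ge\tfrac23h_y(x),\quad|h_y(x+i\tau)|\le2h_y(x)\qquad\text{for }|x|\le\pi,\ |\tau|\le c_0(|x|+y).
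\end{equation}

Put $D=2/c_0\ge6$ and define a positive non-increasing sequence by
\[
y_i=\min\Big\{1,\ \sup_{t>0}\frac{D\omega(t)-i}{t}\Big\},\qquad i\ge1 .
\]
Let $\nu(r)=\#\{i:y_i>r\}$. For $0<r<1$, this is the number of positive integers smaller than
\[
\sup_t\,(D\omega(t)-rt)=\int_0^\infty(D\omega'(t)-r)_+\,dt.
\]
Integrating in $r$, and using $\omega(t)=o(t)$ when $r\ge1$, we obtain
\begin{equation}\label{count}
\sum_iy_i\le\frac{D^2}2\int_0^\infty\omega'(t)^2\,dt<\infty,\qquad\nu(r)+rt\ge D\omega(t)-C\quad(r>0,\ t\ge0).
\end{equation}
The function $v_*=\sum_ih_{y_i}$ is therefore integrable. It is even, decreases on $(0,\pi]$, and tends to infinity at $0$.

\begin{lem}\label{norms}
The following functions have $\omega$-norm at most $C$.
\begin{itemize}
\item[(i)] $(a-h_y)\exp(-\sum_{i=1}^mh_{y_i'})$, where $m\ge1$, $1\le a\le2$, $y_i\le y_i'\le1$ and $\min_iy_i'\le y\le1$.
\item[(ii)] The function $\psi_{a,b}$ equal to $\exp(-v_*(\theta-a)-v_*(\theta-b))$ on the arc $(a,b)$ and to $0$ elsewhere, where $0<b-a\le\pi$.
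\end{itemize}
\end{lem}

\begin{proof}
In the integral for the $n$th Fourier coefficient, move the path to $x-i\,\mathrm{sgn}(n)c_0r(x)$. In case (i) take $r(x)=|x|+\min_iy_i'$ for $|x|\le\pi$; the vertical sides cancel by periodicity. In case (ii) take $r(x)=\min(x-a,b-x)$ for $a\le x\le b$. By (\ref{sector}), the function is bounded and analytic between the two paths, and every term $h$ in the exponent has non-negative real part there.

At a point of the new path, at least $\nu(r(x))$ of these terms have real part at least $1/3$. In case (i) this uses $r(x)\ge y_m$, so that $y_i>r(x)$ implies $i<m$ and $y_i'>|x|$. By (\ref{count}), the integrand is at most $4\exp(-c_0(\nu(r)+r|n|))\le Ce^{-2\omega(|n|)}$. Since $\sum_n e^{-\omega(|n|)}<\infty$, the claim follows.
\end{proof}

For $j\ge0$ let
\[
x_j=\pi2^{-j},\qquad\psi_j=\psi_{0.6x_j,\,1.4x_j},\qquad\Psi_j(\theta)=2^{-j}\big(\psi_j(\theta)+\psi_j(-\theta)\big),\qquad B=\sum_{j\ge0}\Psi_j .
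\]
The arcs $T_j=[2x_j/3,4x_j/3]$ cover $(0,\pi]$, and $T_j$ stays at distance $x_j/15$ from the ends of the support of $\psi_j$. Hence
\begin{equation}\label{B}
B(\theta)\ge\Psi_j(\theta)\ge\frac{\theta}5\,e^{-2v_*(\theta/20)}\qquad(\theta\in T_j,\ \theta\le\pi).
\end{equation}
The logarithm of the right side is integrable. For $j\ge2$, the only term of $B$ that is non-zero within distance $x_j/5$ of $\pm x_j$ is $\Psi_j$. Our examples have the form
\begin{equation}\label{S}
S=\sum_{j\ge0}\Psi_jH_j,
\end{equation}
where the $H_j$ are even and positive and have uniformly bounded $\omega$-norms.

\subsection{Inserting a Peak}

Consider a sequence of quadruples $(N,k,k',L)$ in which $N\to\infty$ through even integers, $k\le k'$ are integers, and $L>0$. Put
\[
\ell=\big\lceil(k/N)^{1/3}/L\big\rceil .
\]
The sequence is called {\em admissible} if
\begin{itemize}
\item[(A1)] $k/(N\log N)\to\infty$, \ $\omega(k')=o(\sqrt N)$ \ and \ $\ell=o(N)$;
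\item[(A2)] $L\ge N^{-1/2}$ and $L\omega(k)\to0$;
\item[(A3)] there are numbers $\delta=\delta_N\in[1/N,1]$ with $v_*(\delta)+N\delta=o(\ell)$.
\end{itemize}
These conditions imply $L\to0$, $\delta\to0$, $\ell L\to\infty$ and $\log N=o(\ell)$. The short arc will have length $2L$, the peaks in it will have width about $1/k$, and the narrow peak will have width about $1/k'$.

We need two standard devices: discretization of a logarithmic potential at centres of mass (see \cite{Totik}), and fast decreasing polynomials (see \cite{IT}).

\begin{lem}\label{tools}
The following hold for large even $N$.
\begin{itemize}
\item[(i)] Let $V=V_N$ be real and even with $\sum_n|n||\widehat V(n)|=o(N)$. There is a symmetric set $Z$ of $N$ points of the circle, with consecutive gaps $\asymp1/N$, and a polynomial $P$ of degree $N$ with zeros $e^{it}$, $t\in Z$, such that
\[
|P(e^{i\theta})|\asymp N\dist(\theta,Z)\,e^{V(\theta)/2}.
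\]
In particular, $|P'(e^{it})|\asymp Ne^{V(t)/2}$ for $t\in Z$.
\item[(ii)] For each integer $n\ge20N\log N$ there is an even trigonometric polynomial $K_n$ of degree at most $n$ such that $0\le K_n\le n$,
\[
K_n(\theta)\ge\frac n2\quad\Big(|\theta|\le\frac1{2n}\Big),\qquad K_n(\theta)\lesssim\frac{n\,e^{-N|\theta|}}{(1+n|\theta|)^4}\quad(|\theta|\le\pi).
\]
\end{itemize}
\end{lem}

\begin{proof}
(i) The even function $\rho(t)=N-\sum_n|n|\widehat V(n)e^{int}$ equals $N(1+o(1))$ uniformly, and
\[
\int_{-\pi}^{\pi}\log|e^{i\theta}-e^{it}|^2\rho(t)\,\frac{dt}{2\pi}=V(\theta)-\widehat V(0).
\]
Divide $[-\pi,\pi]$ into $N$ intervals of mass $1$ for $\rho\,dt/2\pi$, and let $Z$ consist of their centres of mass. These lie within $o(1/N)$ of the midpoints. Put $P(z)=e^{\widehat V(0)/2}\prod_{t\in Z}(z-e^{it})$.

The difference $\log|P|^2-V$ is the sum of the errors made by replacing each interval with a unit mass at its centre of mass. For the $m$th interval away from $\theta$, $m\ge2$, the linear Taylor term integrates to zero and the error is $O(m^{-2})$. On each of the remaining intervals the integral is $-2\log N+O(1)$. The corresponding point masses give the same value, except for the one nearest to $\theta$, which gives $2\log\dist(\theta,Z)+O(1)$. This proves (i).

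(ii) The polynomial $Q_m(\theta)=|m^{-1}\sum_{j=0}^{m-1}e^{ij\theta}|^2$ has degree $m-1$ and is at most $\min(1,\pi^2/(m\theta)^2)$. Take
\[
K_n=n\,Q_{\lceil n/4\rceil}^2\prod_{j=1}^{4N}Q_{\lceil6N/j\rceil}.
\]
Its degree is at most $n/2+6N(1+\log4N)\le n$. Each factor with $j\le N|\theta|$ is at most $(\pi/6)^2<1/e$, which gives the upper bound. The lower bound follows from $K_n(0)=n=\|K_n\|_\infty$ and Bernstein's inequality.
\end{proof}

\begin{lem}\label{key}
Fix an admissible sequence and an index $j\ge2$. Fix also even, positive, continuous functions $H_i$, $i\ne j$, all but finitely many equal to $1$. For large $N$ there is an even positive function $H$ with the following properties.
\begin{itemize}
\item[(a)] $\|H\|_\omega\le C_0$, where $C_0\ge1$ depends only on $\omega$.
\item[(b)] $\int_{T_j}\log^-H\le2\int_{|\theta|\le3x_j}v_*+o(1)$.
\item[(c)] For the weight (\ref{S}) with $H_j=H$, there are an integer $p\in(N-3\ell,N)$ and an arc $I$ of length $1/k'$ such that $\int_IW_p\ge c/\ell$, with $c>0$ independent of $N$.
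\end{itemize}
\end{lem}

\begin{proof}
Implied constants may depend on the fixed data, but not on $N$. Write $x=x_j$ and $d(\theta)=\dist(\theta,\{x,-x\})$.

\medskip\noindent{\em Step 1: definition of $H$.}
Let $M=\lceil D\omega(k)\rceil$, $M'=\lceil D\omega(k')\rceil$ and
\[
v=\sum_{i=1}^Mh_{\max(y_i,L)}+M'h_{N^{-1/2}},\qquad V(\theta)=v(\theta-x)+v(\theta+x).
\]
By (\ref{h}), (A1) and (A2), $\sum|n||\widehat V(n)|\lesssim M'\sqrt N=o(N)$. In particular
\begin{equation}\label{lip}
|V(\theta)-V(t)|\le N|\theta-t| .
\end{equation}
Since $D\ge6$, we also have
\begin{equation}\label{deep}
V\ge3\omega(k)\ \text{ where }d\le L,\qquad V\ge3\omega(k')\ \text{ where }d\le N^{-1/2}.
\end{equation}
In the other direction,
\begin{equation}\label{vup}
v\le v_*+Mh_L+M'h_{N^{-1/2}} .
\end{equation}
The last two terms tend to zero in $L_1$, and uniformly outside any neighbourhood of $0$. Put
\begin{equation}\label{Fdef}
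F=e^{-V}\prod_\pm\big(1+N^{-2}-h_L(\theta\pm x)\big)\asymp e^{-V}\big(N^{-2}+\min(1,d^2/L^2)\big).
\end{equation}

Take $Z$ and $P$ from Lemma \ref{tools}, and let $t_0$ be a point of $Z$ nearest to $x$. The spacing of $Z$ gives
\begin{equation}\label{spacing}
|t-t_0|\gtrsim d(t)\gtrsim\frac1N\quad(t\in Z\setminus\{\pm t_0\}),\qquad\sum_{t\in Z\setminus\{\pm t_0\}}\frac1{d(t)}\lesssim N\log N .
\end{equation}
Define
\begin{equation}\label{mu}
\mu=\frac1{N^2L}+\frac{\ell\log^2N}{k^2},\qquad\text{so that}\qquad\mu=o(\ell/N^2),
\end{equation}
and for $t\in Z$ let
\[
m_t=\begin{cases}\mu,&t=\pm t_0,\\ N^{-1}\min(1,\ell\,d(t)\log N),&t\ne\pm t_0,\ d(t)\le L,\\ 1/k,&d(t)>L.\end{cases}
\]
Finally, set
\begin{equation}\label{Hdef}
H(\theta)=F(\theta)+\sum_{t\in Z,\ d(t)\le L}m_te^{-V(t)}K_k(\theta-t)+\mu e^{-V(t_0)}\sum_\pm K_{k'}(\theta\pm t_0).
\end{equation}
This function is even and positive. Let $I=\{|\theta-t_0|\le1/(2k')\}$ and $J_t=\{|\theta-t|\le1/(2k)\}$. The arcs $J_t$ are disjoint, and
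\begin{equation}\label{teeth}
H\gtrsim k\,m_te^{-V}\quad\text{on }J_t,\qquad t\in Z .
\end{equation}
This comes from the kernel $K_k$ when $d(t)\le L$, and from $F$ when $d(t)>L$.

\medskip\noindent{\em Step 2: properties (a) and (b).}
By concavity, $D\omega(t)-M\le D\omega'(k)t$. So for $i\ge M$ and large $N$,
\[
y_i\le D\omega(k)/k\le N^{-1/2}.
\]
Thus $F$ is a product of translates of two functions covered by Lemma \ref{norms}(i), with $m=M+M'$, and $\|F\|_\omega$ is bounded in terms of $\omega$ alone. We have $\|K_n\|_\omega\le3n^2e^{\omega(n)}$. By (\ref{deep}), the other terms of (\ref{Hdef}) have total norm at most
\[
3Nk^2e^{-2\omega(k)}+6k'^2e^{-2\omega(k')}\to0 .
\]
This proves (a).

Next, $\log^-H\le V+\sum_\pm\log(1+L^2/s(\theta\pm x))$. The last sum has integral $O(L)$, so (b) follows from (\ref{vup}).

We also record that
\begin{equation}\label{SH}
BH\lesssim S\lesssim H .
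\end{equation}
The first inequality holds because $H\le C_0$ and the other $H_i$ have a common positive lower bound. For the second, $S=\Psi_jH$ where $d<x/5$. Where $d\ge x/5$, we have $S\lesssim1$ and, by (\ref{vup}), $H\ge F\gtrsim1$.

\medskip\noindent{\em Step 3: a polynomial of degree $N-1$ concentrates on $I$.}
Let $z_0=e^{it_0}$ and $u_0(z)=P(z)/(N(z-z_0))$. Then
\[
|u_0|^2\asymp e^{V}\frac{\dist(\theta,Z)^2}{|\theta-t_0|^2}\lesssim e^V\min\Big(1,\frac1{N^2|\theta-t_0|^2}\Big).
\]
Since $d(\theta)\le|\theta-t_0|+O(1/N)$, (\ref{Fdef}) gives $\int|u_0|^2F\lesssim1/(N^2L)$. By (\ref{lip}) and Lemma \ref{tools}(ii), each of the four terms of (\ref{Hdef}) centred at $\pm t_0$ contributes $O(\mu)$ to $\int|u_0|^2H$.

For any other $t\in Z$,
\[
\frac{\dist(\theta,Z)}{|\theta-t_0|}\le\frac{2|\theta-t|}{|t-t_0|}.
\]
This is clear if $|\theta-t_0|\ge|t-t_0|/2$, and otherwise the right side is at least $1$. The term centred at $t$ therefore contributes at most a constant times
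\[
\frac{m_t}{d(t)^2}\int\theta^2e^{N|\theta|}K_k(\theta)\lesssim\frac{m_t}{k^2d(t)^2}\le\frac{\ell\log N}{Nk^2d(t)} .
\]
By (\ref{spacing}), these contributions sum to $O(\ell\log^2N/k^2)$. Altogether $\int|u_0|^2H\lesssim\mu$.

On $I$ we have $|u_0|^2\asymp e^V$ and $S\asymp H\gtrsim\mu k'e^{-V}$. With (\ref{SH}), this yields
\begin{equation}\label{conc}
\int_Ie^VS\asymp\int_I|u_0|^2S\asymp\int|u_0|^2S\asymp\mu .
\end{equation}

\medskip\noindent{\em Step 4: polynomials of degree $N-3\ell$ do not concentrate on $I$.}
We claim that every polynomial $u$ of degree at most $N-3\ell$ satisfies
\begin{equation}\label{claim}
\sup_I|u|^2e^{-V}\lesssim\frac{N^2}\ell\int|u|^2S .
\end{equation}

Let $w$ be a polynomial of degree at most $N-2$. Lagrange interpolation at the zeros of $P$ and Lemma \ref{tools}(i) give
\[
\sup|w|e^{-V/2}\lesssim\sum_{t\in Z}|w(e^{it})|e^{-V(t)/2}.
\]
The residue theorem gives $\sum_{t\in Z}w(e^{it})/P'(e^{it})=0$, so the term $t=t_0$ may be omitted at the cost of a constant. Apply this to $w(e^{i\tau}z)$, average over $|\tau|\le1/(2k)$, and use (\ref{lip}). The result is
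\begin{equation}\label{lagr}
\sup|w|e^{-V/2}\lesssim\sum_{t\ne t_0}k\int_{J_t}|w|e^{-V/2}.
\end{equation}

Now take $w=u\chi_1\chi_2$, where
\[
\chi_1(z)=\Big(\frac1\ell\sum_{n=0}^{\ell-1}(z/z_0)^n\Big)^2,\qquad\chi_2(z)=\Big(\frac{1+z/z_0}2\Big)^\ell .
\]
The product $\chi_1\chi_2$ has degree $3\ell-2$, is bounded by $1$, and equals $1$ at $z_0$. By Bernstein's inequality its modulus is at least $1/2$ on $I$. On $J_t$ we have $|\chi_1|\lesssim(1+\ell|t-t_0|)^{-2}$. Therefore (\ref{lagr}), (\ref{teeth}) and the Cauchy--Schwarz inequality give
\[
\sup_I|u|^2e^{-V}\lesssim\Sigma\int|u\chi_2|^2H,\qquad\Sigma=\sum_{t\ne t_0}\frac1{m_t(1+\ell|t-t_0|)^4}.
\]

In $\Sigma$, the point $-t_0$ contributes $O(N^2L\ell^{-4})$. By (\ref{spacing}), the other points with $d(t)\le L$ contribute at most
\[
N\sum_{t\in Z}\frac1{(1+\ell|t-t_0|)^4}+\frac N{\ell\log N}\sum_{t\ne\pm t_0}\frac1{d(t)}\lesssim\frac{N^2}\ell .
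\]
The points with $d(t)>L$ contribute $O(kN\ell^{-4}L^{-3})$, which is $O(N^2/\ell)$ because $(\ell L)^3\ge k/N$. Hence $\Sigma\lesssim N^2/\ell$.

It remains to show that $\int|u\chi_2|^2H\lesssim\int|u|^2S$. On $|\theta|\ge x/2$ this follows from (\ref{SH}) and (\ref{B}). On $|\theta|\le x/2$ we have $H\asymp1$ and $|\chi_2|^2\le e^{-c\ell}$, so it suffices to prove
\begin{equation}\label{remez}
\sup_{|\theta|\le x/2}|u|^2\le e^{o(\ell)}\int|u|^2S .
\end{equation}
Write $|u(e^{i\theta})|^2+|u(e^{-i\theta})|^2=T(\cos\theta)$, where $T$ is an algebraic polynomial of degree at most $N$. By Markov's inequality, the maximum of $T$ on $[\cos(x/2),\cos20\delta]$ is at most $CN^2$ times its integral over that interval. By Chebyshev's inequality, its maximum on $[\cos20\delta,1]$ is larger by a factor of at most $e^{CN\delta}$. Thus
\[
\sup_{|\theta|\le x/2}|u|^2\lesssim N^2e^{CN\delta}\int_{20\delta\le|\theta|\le x/2}|u|^2 .
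\]
On the domain of this integral, $S\gtrsim B\ge4\delta e^{-2v_*(\delta)}$. Now (A3) and $\log N=o(\ell)$ give (\ref{remez}), and (\ref{claim}) is proved.

Combining (\ref{claim}), (\ref{conc}) and (\ref{mu}), we find that, uniformly over $u$ of degree at most $N-3\ell$,
\begin{equation}\label{noconc}
\int_I|u|^2S\le o(1)\int|u|^2S .
\end{equation}

\medskip\noindent{\em Step 5: property (c).}
Scale $u_0$ so that $\int|u_0|^2S=1$, and expand it in the orthonormal polynomials of $S$:
\[
u_0=u_1+\sum_{N-3\ell<p<N}c_p\varphi_p^\sharp,\qquad\deg u_1\le N-3\ell,\qquad\int|u_1|^2S+\sum|c_p|^2=1 .
\]
By (\ref{conc}) and (\ref{noconc}), $\int_I|u_0-u_1|^2S\gtrsim1$. By the Cauchy--Schwarz inequality, $|u_0-u_1|^2S\le\sum_{N-3\ell<p<N}W_p$. This sum has fewer than $3\ell$ terms, so one of them satisfies (c).
\end{proof}

\subsection{Divergence of the Spectral Density in $L_q$ and in $L_2$}

\begin{lem}\label{glue}
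Given an admissible sequence and positive numbers $\varepsilon_N\to0$, there is a time series in $\RR(\omega)$ whose spectral density vanishes only at $0$ and has the following property. For infinitely many of the quadruples, some $p\in(N-3\ell,N)$ satisfies
\[
\|W_p\|_q\ge\varepsilon_N\,\frac{(k')^{1-1/q}}\ell\qquad\text{for all }1\le q\le\infty .
\]
\end{lem}

\begin{proof}
Start from (\ref{S}) with every $H_j=1$, and change the factors with indices $2\le j_1<j_2<\cdots$ one at a time. At stage $n$, require $j_n$ to be so large that $2\int_{|\theta|\le3x_{j_n}}v_*<2^{-n}$. Apply Lemma \ref{key} with $j=j_n$, and with $N$ larger than at the earlier stages and so large that
\begin{equation}\label{stage}
\int_{T_{j_n}}\log^-H_{j_n}<2^{-n},\qquad\int_IW_p>\frac{\varepsilon_N}\ell .
\end{equation}
For fixed $p$ and $I$, the Yule--Walker equations show that $\int_IW_p$ depends continuously on $S$ in the uniform norm. All later changes together alter $S$ by at most $C2^{-j_{n+1}}$ in that norm. Choose $j_{n+1}$ so large that no such change can destroy the second inequality in (\ref{stage}).

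The final function $S$ is even and vanishes only at $0$. It satisfies $\|S\|_\omega\le C_0\sum_j\|\Psi_j\|_\omega<\infty$. Since $S\ge\Psi_jH_j$ on $T_j$, (\ref{B}) and (\ref{stage}) show that $\log S\in L_1$. A constant multiple of $S$ is therefore the spectral density of a series in $\RR(\omega)$. H\"older's inequality on $I$ gives the stated bound.
\end{proof}

\begin{prop}\label{power}
Let $c>0$ and $0<\gamma<1/2$. There is a regular sequence with $R_k=O(e^{-c|k|^\gamma})$ and $\sum|a_k|<\infty$, whose spectral density vanishes only at $0$, with the following property. For every $q$ with $1/(1-2\gamma^2)<q\le\infty$ and infinitely many $p$,
\[
\|S_{\overline X_p}-S_{\overline X}\|_q\ge\frac{p^\kappa}{(\log p)^C},
\]
where $\kappa>0$ is given by (\ref{kappa}). Thus both the range of convergence and the growth exponent in Proposition \ref{upper} are best possible.
\end{prop}

\begin{proof}
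Let $\omega(t)=c((1+t)^\gamma-1)$. For large even $N$ take
\[
k=\lceil N\log^2N\rceil,\qquad k'=\big\lceil(\sqrt N/\log N)^{1/\gamma}\big\rceil,\qquad L=\frac1{\omega(k)\log N}.
\]
Then $\ell\asymp N^\gamma(\log N)^{5/3+2\gamma}$. Since $\gamma<1/2$, we have $k\le k'$, and (A1) and (A2) hold. Here $y_i\lesssim i^{1-1/\gamma}$, so
\[
v_*(\delta)\lesssim\sum_i\min(1,y_i^2/\delta^2)\lesssim\delta^{-\gamma/(1-\gamma)} .
\]
With $\delta=N^{\gamma-1}$ we get $v_*(\delta)+N\delta\lesssim N^\gamma=o(\ell)$, which is (A3).

Apply Lemma \ref{glue} with $\varepsilon_N=1/\log N$. Since $p\sim N$, it gives $\|W_p\|_q\ge p^\kappa(\log p)^{-C}$ for infinitely many $p$. The result follows from (\ref{compare}) and Lemma \ref{wold}.
\end{proof}

\begin{prop}\label{dichotomy}
Let $\omega$ be any rate. Then $S_{\overline X_p}\to S_{\overline X}$ in $L_2$ for every sequence in $\RR(\omega)$ if and only if
\[
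\sum_{k\ge1}\frac{\omega(k)^2}{k^2}=\infty .
\]
If the sum is finite, then $\RR(\omega)$ contains a sequence with $\sum|a_k|<\infty$, whose spectral density vanishes only at $0$, for which $\sup_p\|S_{\overline X_p}\|_2=\infty$.
\end{prop}

\begin{proof}
Sufficiency is contained in Proposition \ref{fast}. Suppose that the sum is finite. Since $\sum_{k\ge2}1/(k\log k)=\infty$, there is a sequence of integers $k\to\infty$ along which $\beta_k=\omega(k)^2(\log k)/k\to0$. For these $k$ put
\[
J=(\log k)\min(\beta_k^{-1/2},\log k),\qquad N=2\lceil k/(2J)\rceil,\qquad k'=k,\qquad L=N^{-1/2}.
\]
Then
\[
\frac{k}{N\log N}\sim\frac J{\log k}\to\infty,\qquad\frac{\omega(k)^2}N\le\beta_k^{1/2}\to0,\qquad\ell\sim J^{1/3}\sqrt N=o(N).
\]
So (A1) and (A2) hold. Since $v_*$ is decreasing and integrable, $v_*(\delta)=o(1/\delta)$, and (A3) holds with $\delta=N^{-1/2}$.

Lemma \ref{glue} with $\varepsilon_N=J^{-1/12}$ gives, along a subsequence,
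\[
\|W_p\|_2\ge J^{-1/12}\frac{\sqrt k}\ell\sim J^{1/12}\to\infty .
\]
Again (\ref{compare}) and Lemma \ref{wold} complete the proof.
\end{proof}

\begin{rem}
For large $t$, the function $\sqrt t/(\log t)^a$ differs from a rate by a constant. Hence, for regular sequences, the bound $R_k=O(\exp(-\sqrt k/(\log k)^a))$ guarantees convergence in $L_2$ exactly when $a\le1/2$.
\end{rem}

\begin{rem}
Infinite differentiability of $S$ guarantees convergence in no $L_q$ with $q>1$. Take $\omega(t)=\log^2(e+t)-1$, $k=\lceil N\log^2N\rceil$, $k'=\lceil\exp(N^{1/5})\rceil$ and $L=\delta=N^{-1/2}$. These parameters are admissible. Lemma \ref{glue} with $\varepsilon_N=1/\log N$ then gives a regular sequence for which $\|\Delta_p\|_q$ grows faster than every power of $p$ along a subsequence, for every $q>1$.
\end{rem}

\begin{rem}
Replacing $X_n$ by $(-1)^nX_n$ moves the zero of $S$ to $\pi$ and preserves all the norms above. The examples can therefore have a positive time average variance constant $S(0)$.
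\end{rem}

\section{Conclusion}

Strict positivity cannot be removed from the $L_2$ convergence theorem of \cite{DMG}, even for a smooth spectral density with one zero. For regular sequences and the rates considered here, it can be replaced by the covariance bound $O(e^{-\omega(k)})$ precisely when $\sum\omega(k)^2/k^2$ diverges.

Slower decay still gives some convergence. For covariances of order $e^{-ck^\gamma}$ with $0<\gamma<1/2$, convergence holds up to and including the exponent $q=1/(1-2\gamma^2)$. Beyond it, the worst growth of the error is $p^{(1-1/q)/(2\gamma)-\gamma}$ up to a logarithmic factor, which we have not tried to optimize. The critical exponent increases to $2$ as $\gamma$ increases to $1/2$, and at $\gamma=1/2$ convergence holds for every finite $q$.

\begin{thebibliography}{99}

\bibitem{AAD} M.~Alexis, A.~Aptekarev and S.~Denisov. Continuity of weighted operators, Muckenhoupt $A_p$ weights, and Steklov problem for orthogonal polynomials. arXiv:1912.09377.

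\bibitem{Ambroladze} M.~U. Ambroladze. On the possible rate of growth of polynomials orthogonal with a continuous positive weight. {\em Mat. Sb.}, 182, 1991.

\bibitem{ADT} A.~Aptekarev, S.~Denisov and D.~Tulyakov. On a problem by Steklov. {\em J. Amer. Math. Soc.}, 29:1117--1165, 2016. Section numbers refer to arXiv:1402.1145.

\bibitem{BG} N.~M. Babayan and M.~S. Ginovyan. Asymptotic behavior of the prediction error for stationary sequences. {\em Probab. Surv.}, 20:664--721, 2023.

\bibitem{Baxter} G.~Baxter. An asymptotic result for the finite predictor. {\em Math. Scand.}, 10:137--144, 1962.

\bibitem{BN} R.~Bessonov and A.~Nicolau. From local to global asymptotic behaviour of orthogonal polynomials. arXiv:2606.04640.

\bibitem{Carleson} L.~Carleson. Sets of uniqueness for functions regular in the unit circle. {\em Acta Math.}, 87:325--345, 1952.

\bibitem{DMG} S.~Datta Gupta, R.~R. Mazumdar and P.~W. Glynn. On the convergence of finite order approximations of stationary time series. arXiv preprint, September 2011.

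\bibitem{Denisov} S.~Denisov. The growth of polynomials orthogonal on the unit circle with respect to a weight $w$ that satisfies $w,1/w\in L^\infty(\mathbb T)$. arXiv:1611.00267.

\bibitem{DL} R.~A. DeVore and G.~G. Lorentz. {\em Constructive Approximation}. Springer, 1993.

\bibitem{IS} I.~A. Ibragimov and V.~N. Solev. The asymptotic behavior of the prediction error of a stationary sequence with a spectral density of special type. {\em Theory Probab. Appl.}, 13:703--707, 1968.

\bibitem{IT} K.~G. Ivanov and V.~Totik. Fast decreasing polynomials. {\em Constr. Approx.}, 6:1--20, 1990.

\bibitem{Khrushchev} S.~Khrushchev. Schur's algorithm, orthogonal polynomials, and convergence of Wall's continued fractions in $L^2(\mathbb T)$. {\em J. Approx. Theory}, 108:161--248, 2001.

\bibitem{Rakhmanov} E.~A. Rakhmanov. On Steklov's conjecture in the theory of orthogonal polynomials. {\em Mat. Sb.}, 108(150):581--608, 1979.

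\bibitem{Simon} B.~Simon. {\em Orthogonal Polynomials on the Unit Circle, Part 1: Classical Theory}. American Mathematical Society, 2005.

\bibitem{Totik} V.~Totik. {\em Weighted Approximation with Varying Weight}. Lecture Notes in Mathematics 1569, Springer, 1994.

\end{thebibliography}

\end{document}
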